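# The Optimal Exponent for Approximating $\mathsf{AC}^0$ by Polynomial Threshold Functions

Claude

*Autonomous unpublished manuscript*

**Abstract**

Jackson, Klivans and Servedio showed that every circuit of size $s$ and depth $d$ agrees with a polynomial threshold function of degree $O(\log^{d-1}s)$ on all but a $1/s$ fraction of its inputs. Their lower bound had exponent $d/2$. We close this gap for every fixed $d\ge 2$: the correct exponent is $d-1$. There is a monotone read-once formula of size at most $s$ and depth $d$ on which every polynomial threshold function of degree $c\log^{d-1}s$ has advantage at most $s^{-c}$ under the uniform distribution, where $c>0$ depends only on $d$. The coefficients may be arbitrary real numbers, and the bound also holds for any Boolean combination of $s^c$ such functions. When the input distribution is arbitrary we show that the correct exponent is $2d-2$, up to a factor of $(\log\log s)^{d-1}$ in the degree. Both results follow from a composition theorem for approximation in sign, whose proof uses the recent resolution of the asymptotic Gotsman–Linial conjecture.

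## 1 Introduction

### 1.1 Motivation

Many algorithms for learning Boolean circuits output the sign of a low-degree real polynomial, known as a *polynomial threshold function* (PTF). Examples include the Fourier algorithm of Linial, Mansour and Nisan [12], the DNF algorithm of Klivans and Servedio [11], and the boosting algorithm of Jackson, Klivans and Servedio [8]. In each case the degree determines the running time.

A learner needs only the *sign* of its polynomial to be correct, and only on *most* inputs. Together these two freedoms can save a great deal. Parity on $m$ bits requires degree $m$ to approximate in mean square, and degree $m$ to represent in sign everywhere. Yet degree $O(\sqrt m)$ gives the correct sign on 99% of the inputs [1].

Parity is also the standard example showing that the Fourier bounds for $\mathsf{AC}^0$ are tight. One might therefore hope for a quadratic saving on all of $\mathsf{AC}^0$. We show that at each fixed depth there are circuits for which the saving is at most a constant factor.

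### 1.2 Previous Results

For circuits of size $s$ and depth $d$ under the uniform distribution, Linial *et al.* [12] obtain error $\epsilon$ with degree $O(\log^d(s/\epsilon))$. Jackson *et al.* [8, Corollary 12] reduced this to $O(\log^{d-1}(s/\epsilon))$. Tal [22] later obtained $O(\log^{d-1}s\cdot\log(1/\epsilon))$, even in mean square. For arbitrary distributions, the probabilistic polynomials of [1, 2, 23] give PTFs of degree $O(\log^{2d-2}s)$ with error $1/s$.

In the other direction, Jackson *et al.* [8, Observation 13] used the bounds of Aspnes *et al.* [1] for parity to show that degree $\Omega(\log^{d/2}s)$ can be necessary for error $1/s$. For constant error the same argument gives exponent $(d-1)/2$. We know of no later improvement to these exponents.

The asymptotic Gotsman–Linial conjecture, proved in [16], bounds the average sensitivity of a degree-$D$ PTF on $N$ variables by $8D\sqrt N$. Applied directly, it also stops at exponent $(d-1)/2$, since the circuits in question have average sensitivity $O(\log^{d-1}s)$ [5].

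Two related lines of work do not settle the question. Representing $\mathsf{AC}^0$ in sign on *every* input can require nearly linear degree [14, 19], but the upper bounds above show that this hardness disappears once error $1/s$ is allowed. Lower bounds on real probabilistic degree [4, 7, 13] allow errors, but concern polynomials that must *equal* the target. Their hard function, OR, is a PTF of degree one.

### 1.3 Our Results

Our main theorem shows that the upper bound of [8] is optimal. Explicit parameters appear in Section 3.3.

**Theorem 1** *For every fixed $d\ge2$ there is a $c>0$ such that the following holds for all sufficiently large $s$. There is a monotone read-once formula $F$ of depth $d$ and size at most $s$ such that every Boolean function of at most $s^c$ PTFs, each of degree at most $c\log^{d-1}s$, agrees with $F$ on at most a $1/2+s^{-c}$ fraction of inputs.*

Thus the degree needed for size-$s$ depth-$d$ circuits is $\Theta(\log^{d-1}s)$ throughout the range $1/\mathrm{poly}(s)\le\epsilon<1/2-s^{-c}$. On the formula $F$, a constant factor in the degree separates almost no advantage from almost perfect accuracy.

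We also derive lower bounds on size (Corollary 12). If $F$ has $n$ variables, any weighted vote of arbitrary gates of fan-in at most $n^{0.9}$ needs $2^{\Omega(\log^{d-1}s)}$ gates to be correct on 51% of the inputs.

Our second theorem determines the exponent for arbitrary distributions.

**Theorem 2** *For every fixed $d\ge2$ there is a $c>0$ such that the following holds for all sufficiently large $s$. There are a monotone read-once formula $F$ of depth $d$ and size at most $s$, and a distribution $\pi$, such that every Boolean function of at most $s^c$ PTFs, each of degree at most*
$$c\left(\frac{\log^2 s}{\log\log s}\right)^{d-1},$$
*agrees with $F$ with probability at most $1/2+s^{-c}$ under $\pi$.*

So moving from the uniform distribution to arbitrary distributions exactly doubles the exponent. Both theorems concern the representation of hypotheses, and neither uses a cryptographic assumption.

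### 1.4 Our Approach

The hard formula for Theorem 1 is an iterated composition of the tribes function [3], in the style of the Sipser formulas [17, 21]. We prove that composing *any* function with a large enough tribes function multiplies the degree needed to approximate it by a constant times the width of the tribes (Theorem 10). Each composition adds one to the depth and contributes a factor of $\Omega(\log s)$.

In the worst-case setting, such theorems are proved by applying to each block of variables a linear functional that annihilates low-degree polynomials [18, 20]. We use this idea too. The difficulty is that the functional combines the values of the polynomial at very many points. Some of these points will be errors, and a single huge value can determine the result.

We therefore apply the functionals one at a time, each to the inputs of a randomly chosen AND gate. After each step we still have a polynomial of no larger degree. We show that resampling one random group of variables out of many almost always changes the *value* of such a polynomial by a tiny relative amount. It follows that each step preserves the sign with high probability. The total error then grows with the number of steps, although the number of points involved grows exponentially.

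Relative stability of polynomials has been studied by Kane [10] and by Kabanets, Kane and Lu [9] on the cube, and by O'Donnell, Servedio and Tan [15] in Gaussian space. Diakonikolas *et al.* [6] use a related replacement argument to prove lower bounds for PTF tests on Gaussian data. The bounds of [9, 10] deteriorate at least exponentially with the degree, whereas we need polynomial dependence. We derive it from [16].

### 1.5 Organization

Section 2 states the results that we use. Section 3 proves the composition theorem, Theorem 1 and the size bounds. Section 4 proves Theorem 2, and Section 5 lists what remains open.

## 2 Preliminaries

Boolean functions map $\{0,1\}^n$ to $\{0,1\}$, polynomials are real and multilinear, and logarithms are to base 2. Circuits have unbounded fan-in AND and OR gates, with negations only at the inputs. Their size is the number of wires. Constants in asymptotic notation may depend on the depth $d$. Probabilities are uniform unless another distribution is named.

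We write $\mathbf 1$ for the all-ones string and $x^{\oplus i}$ for $x$ with bit $i$ flipped. We put $\Delta_iP(x)=P(x^{\oplus i})-P(x)$ and $\chi_A(x)=(-1)^{\sum_{i\in A}x_i}$. The degree of a vector-valued polynomial is the largest degree of a coordinate, and $\|\cdot\|$ is the Euclidean norm. If $P$ has degree at most $D$, Parseval's identity gives
$$\sum_i E\|\Delta_iP\|^2=4\sum_A|A|\,\|\hat P(A)\|^2\le 4D\,E\|P\|^2. \tag{1}$$

Our lower bounds use one substantial external result.

**Theorem 3** ([16, Theorem 1.1]) *Let $Q$ be a real polynomial of degree at most $D$ on $\{0,1\}^N$, and let $\mathrm{sign}(0)=1$. For uniform $x\in\{0,1\}^N$ and $i\in[N]$,*
$$\Pr[\mathrm{sign}\,Q(x)\ne\mathrm{sign}\,Q(x^{\oplus i})]\le 8D/\sqrt N.$$

The statement in [16] is for $1\le D\le N$. The other cases are trivial.

### 2.1 The Approximation Model

The PTF defined by $P$ is the indicator $[P\ge0]$. Adding a small positive constant makes $P$ nowhere zero without changing the PTF. An *$(r,D)$-hypothesis* is a function
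$$h=H([P_1\ge0],\ldots,[P_r\ge0]),$$
where $H:\{0,1\}^r\to\{0,1\}$ is arbitrary and each $P_a$ has degree at most $D$. For $f$ on $m$ bits, $f\circ G$ denotes $f$ applied to $m$ copies of $G$ on disjoint variables.

The upper bounds that we match are the following.

**Fact 4** *Let $f$ have a circuit of size $s$ and depth $d\ge 2$.*

1. *Under the uniform distribution, some PTF of degree $O(\log^{d-1}(s/\epsilon))$ has error at most $\epsilon$.*
2. *Under any distribution, some PTF of degree $O((\log s\cdot\log(s/\epsilon))^{d-1})$ has error at most $\epsilon$.*

Part 1 is [8, Corollary 12]. For part 2, an AND or OR of at most $s$ bits has a random real polynomial of degree $O(\log s\cdot\log(1/\delta))$ that equals it on each input with probability at least $1-\delta$ [1, 2, 23]. Use these polynomials with $\delta=\epsilon/s$ at every gate below the top. Then write the top gate as a linear threshold function and fix the randomness.

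## 3 The lower bound

Section 3.1 proves the stability property of polynomials. Section 3.2 uses it to remove one layer of a formula while dividing the degree of the hypothesis. Section 3.3 applies this to the uniform distribution, and Section 3.4 gives consequences for learning.

### 3.1 Low-degree polynomials are stable in value

Theorem 3 says that a random flip rarely changes the sign of a polynomial. We first strengthen this to a statement about its value. The vector-valued case will be needed in Section 4.

**Lemma 5** *Let $P:\{0,1\}^N\to\mathbb R^R$ have degree at most $D$, and let $0<\eta\le1$. Then*
$$\Pr_{x,i}\big[\|\Delta_iP(x)\|>\eta\|P(x)\|\big]\le\frac{60D}{\eta N^{1/4}}.$$

**Proof:** We may assume that $D\ge1$ and $\eta N^{1/4}>60$. Put $\theta=\eta^2/5$ and
$$Q_i(x)=\theta\big(\|P(x)\|^2+\|P(x^{\oplus i})\|^2\big)-\|\Delta_iP(x)\|^2.$$
This polynomial has degree at most $2D$ and does not depend on $x_i$.

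If $Q_i(x)\ge0$, then $\|\Delta_iP(x)\|^2\le\theta(3\|P(x)\|^2+2\|\Delta_iP(x)\|^2)$. Since $3\theta/(1-2\theta)\le\eta^2$, this gives $\|\Delta_iP(x)\|\le\eta\|P(x)\|$. So it suffices to bound $\Pr[Q_i(x)<0]$.

Let $b=\lceil N^{1/4}/\eta\rceil$, so that $b\le 2N^{1/4}/\eta\le N/2$. Choose distinct coordinates $i_1,\ldots,i_b$ uniformly at random. Let $Q^{(j)}$ be the average of $Q_{i_1}$ over the coordinates $i_1,\ldots,i_j$. Then $Q^{(1)}=Q_{i_1}$ and
$$Q^{(j+1)}(x)=\tfrac12\big(Q^{(j)}(x)+Q^{(j)}(x^{\oplus i_{j+1}})\big).$$
If $Q^{(j)}(x)<0\le Q^{(j+1)}(x)$, then flipping $i_{j+1}$ changes the sign of $Q^{(j)}$. Given $i_1,\ldots,i_j$, the function $Q^{(j)}$ is a fixed polynomial of degree at most $2D$ in the other $N-j$ coordinates, and $i_{j+1}$ is uniform among these. Theorem 3 and a union bound give
$$\Pr[Q^{(1)}(x)<0]\le\Pr[Q^{(b)}(x)<0]+\frac{16Db}{\sqrt{N/2}}.$$

Now condition on $x$ and on the set $I=\{i_1,\ldots,i_b\}$, so that $i_1$ is uniform in $I$. Let $E_I$ denote the average over the subcube through $x$ with free coordinates $I$. Then
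$$Q^{(b)}(x)=2\theta\,E_I\|P\|^2-E_I\|\Delta_{i_1}P\|^2.$$
By (1), this is negative for at most $2D/\theta=10D/\eta^2$ choices of $i_1$. Hence
$$\Pr[Q_i(x)<0]\le\frac{10D}{\eta^2b}+\frac{16Db}{\sqrt{N/2}}\le\frac{(10+32\sqrt2)D}{\eta N^{1/4}}.\qquad\blacksquare$$

Write $u^{j\to v}$ for the tuple $u$ with its $j$th entry replaced by $v$.

**Corollary 6** *Let $\nu$ be any distribution on $\{0,1\}^w$, and let $P$ be a real polynomial of degree at most $D$ on $(\{0,1\}^w)^N$. For independent $u\sim\nu^N$, $v\sim\nu$ and uniform $j\in[N]$, and for $0<\eta\le 1$,*
$$\Pr\big[|P(u^{j\to v})-P(u)|>\eta|P(u)|\big]\le\frac{60D}{\eta N^{1/4}}.$$

**Proof:** Draw two independent samples $u_j^0,u_j^1\sim\nu$ for each $j$. Every bit of $u_j^{z_j}$ is an affine function of $z_j\in\{0,1\}$, so $z\mapsto P(u_1^{z_1},\ldots,u_N^{z_N})$ has degree at most $D$. Apply Lemma 5 and average over the samples. ■

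### 3.2 Removing one layer

Let $G=\mathrm{OR}_t\circ\mathrm{AND}_w$. We call the $w$ inputs of one AND gate a *slot*, and the $t$ slots of one copy of $G$ a *block*.

Fix a distribution $\nu$ on $\{0,1\}^w\setminus\{\mathbf 1\}$. Fix also a permutation-invariant distribution $\sigma$ on nonempty sets $S\subseteq[t]$ with $E|S|\le2$. These define two distributions on a block:

- Under $\mu_0$, the slots are independent samples from $\nu$.
- Under $\mu_1$, we sample from $\mu_0$ and then overwrite with $\mathbf 1$ the slots in an independent set $S\sim\sigma$.

Note that $G=b$ on the support of $\mu_b$. For a distribution $\pi$ on $\{0,1\}^m$, define $\pi\circ\mu$ by drawing $y\sim\pi$ and then drawing $m$ independent blocks from $\mu_{y_1},\ldots,\mu_{y_m}$.

We need a way to imitate the point $\mathbf 1$ using only values that are typical for $\nu$.

**Definition 7** *Let $k\ge1$. A* $(k,D,K)$-extrapolator *for $\nu$ is a random linear functional $\lambda$ on the real functions on $\{0,1\}^w$ with two properties:*

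- **(E1)** *For every outcome of $\lambda$ and every $q$ of degree less than $k$, we have $\lambda(q)=q(\mathbf 1)$.*
- **(E2)** *For every fixed $q$ of degree at most $D$ with $\Pr_{v\sim\nu}[|q(v)|>K^{-6}]\le K^{-6}$, we have $\Pr_\lambda[|\lambda(q)|\ge1]\le1/K$.*

Property (E2) places no bound on the exceptional values of $q$. This is what lets us handle arbitrary coefficients.

**Theorem 8** *Let $K\ge100$, $D\le K$ and $t\ge K^{60}$, and suppose that $\nu$ has a $(k,D,K)$-extrapolator. For every $f:\{0,1\}^m\to\{0,1\}$, every distribution $\pi$ on $\{0,1\}^m$ and every $(r,D)$-hypothesis $h$, there is an $(r,\lfloor D/k\rfloor)$-hypothesis $h'$ with*
$$\Pr_\pi[h'=f]\ \ge\ \Pr_{\pi\circ\mu}[h=f\circ G]-\frac{4rm}{K}.$$

**Proof:** For $i\in[m]$ and $j\in[t]$, independently draw a string $u_{ij}\sim\nu$, an extrapolator $\lambda_{ij}$ and a set $S_i\sim\sigma$.

For $y\in\{0,1\}^m$, let $X(y)$ be the input whose slot $(i,j)$ is $\mathbf 1$ if $y_i=1$ and $j\in S_i$, and is $u_{ij}$ otherwise. If $y\sim\pi$ independently, then $X(y)\sim\pi\circ\mu$. Moreover $(f\circ G)(X(y))=f(y)$.

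For a polynomial $P$, define $(\Lambda P)(y)$ by applying the following functional to the variables of each slot $(i,j)$:
$$\begin{cases}\text{evaluation at }u_{ij}&\text{if }j\notin S_i,\\ \text{evaluation at }\mathbf 1&\text{if }j\in S_i\text{ and }y_i=1,\\ \lambda_{ij}&\text{if }j\in S_i\text{ and }y_i=0.\end{cases}$$
These functionals act on disjoint variables, so their order does not matter.

*The degree drops.* The linear map $\Lambda$ sends a monomial to a product $\prod_i\varphi_i(y_i)$. By (E1), the factor $\varphi_i$ is constant unless the monomial contains at least $k$ variables of block $i$. Thus $\deg\Lambda P\le\lfloor D/k\rfloor$ whenever $\deg P\le D$.

*The sign is preserved.* Fix $y$ and a nowhere zero $P$ of degree at most $D$. We claim that
$$\Pr\big[\mathrm{sign}\,(\Lambda P)(y)\ne\mathrm{sign}\,P(X(y))\big]\le4m/K. \tag{2}$$
Condition on all the choices in blocks with $y_i=1$, and substitute those blocks of $X(y)$ into $P$. Call the result $P_0$. Condition also on the sizes $|S_i|$ for the blocks with $y_i=0$, and let $L$ be their sum. Since $EL\le2m$, it suffices to bound the conditional probability by $2L/K$. This is trivial if $L\ge t/2$, so assume $L<t/2$.

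Generate the remaining sets $S_i$ one element at a time, block by block. Each new slot is uniform among the unchosen slots of its block, of which there are at least $t/2$. Let $P_\ell$ be obtained from $P_0$ by applying the extrapolators of the first $\ell$ chosen slots. It is a polynomial of degree at most $D$ in the unchosen slots. Write $P_\ell(u)$ for its value when these slots are set to their strings $u_{ij}$. Then
$$P_0(u)=P(X(y))\ne0,\qquad P_L(u)=(\Lambda P)(y).$$

Condition on the first $\ell$ chosen slots and their extrapolators. This fixes $P_\ell$ and reveals nothing about $u$. Let $j$ be the next slot and $\lambda$ its extrapolator. When $P_\ell(u)\ne0$, define
$$q(v)=\frac{P_\ell(u^{j\to v})}{P_\ell(u)}-1,$$
a polynomial of degree at most $D$. Apply Corollary 6 to the unchosen slots of the current block, with the other blocks fixed. This gives
$$\Pr_{u,j,v}\big[P_\ell(u)\ne0\text{ and }|q(v)|>K^{-6}\big]\le\frac{60K\cdot K^6}{(t/2)^{1/4}}\le72K^{-8}\le K^{-7}.$$
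By Markov's inequality, the probability over $(u,j)$ that $q$ is defined and violates the hypothesis of (E2) is at most $1/K$.

The functional $\lambda$ is independent of $q$, and by (E1) it maps the constant function 1 to 1. Therefore
$$P_{\ell+1}(u)=P_\ell(u)\,(1+\lambda(q)).$$
By (E2), the event that $P_\ell(u)\ne0$ and $P_{\ell+1}(u)/P_\ell(u)\le0$ has probability at most $2/K$. If none of these $L$ events occurs, all the values $P_\ell(u)$ are nonzero and have the same sign. This proves (2).

Finally, write $h=H([P^1\ge0],\ldots,[P^r\ge0])$ with every $P^a$ nowhere zero, and put $h'=H([\Lambda P^1\ge0],\ldots,[\Lambda P^r\ge0])$. By (2), $\Pr[h'(y)\ne h(X(y))]\le4rm/K$ for every $y$. Average over $y\sim\pi$ and fix the best outcome of $\Lambda$. ■

Complementing variables preserves degree. Hence Theorem 8 also holds for the dual function $G^*=\mathrm{AND}_t\circ\mathrm{OR}_w$, with $\mu_b$ replaced by the bitwise complement of $\mu_{1-b}$.

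### 3.3 Constant-depth formulas under the uniform distribution

For an integer $\kappa\ge10$ put
$$K=2^\kappa,\qquad w=61\kappa,\qquad t=\lceil2^w\ln2\rceil,\qquad T_\kappa=\mathrm{OR}_t\circ\mathrm{AND}_w.$$
Then $w\le K$ and $K^{60}\le t\le K^{61}$.

**Lemma 9** *For every $D$, the uniform distribution on $\{0,1\}^w\setminus\{\mathbf 1\}$ has a $(\lceil\kappa/20\rceil,D,K)$-extrapolator.*

**Proof:** Let $k=\lceil\kappa/20\rceil$ and $\phi(v)=(\chi_A(v))_{|A|<k}\in\mathbb R^M$. Each such $A$ has size at most $w/1220$. The binary entropy of $1/1220$ is less than $1/61$, so $M\le2^{w/61}=K$.

Draw $a=8K^3$ independent uniform points $v_1,\ldots,v_a\in\{0,1\}^w$, and put $\Gamma=\frac1a\sum_l\phi(v_l)\phi(v_l)^{\mathsf T}$. By orthonormality, the expected squared Frobenius norm of $\Gamma-I$ is at most $M^2/a\le1/(8K)$. So the operator norm of $\Gamma-I$ exceeds $1/2$ with probability at most $1/(2K)$. In that event set $\lambda(q)=q(\mathbf 1)$. Otherwise set
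$$\lambda(q)=\frac1a\sum_{l=1}^a\phi(\mathbf 1)^{\mathsf T}\Gamma^{-1}\phi(v_l)\,q(v_l).$$
If $q(v)=\phi(v)^{\mathsf T}z$, this equals $\phi(\mathbf 1)^{\mathsf T}z$. Thus (E1) holds in both cases.

In the second case $|\lambda(q)|\le2M\max_l|q(v_l)|$. If $q$ satisfies the hypothesis of (E2), the maximum exceeds $K^{-6}$ with probability at most
$$a(K^{-6}+2^{-w})\le16K^{-3}\le1/(2K).$$
Hence $|\lambda(q)|\le2K^{-5}<1$ with probability at least $1-1/K$. ■

This gives a composition theorem for the uniform distribution.

**Theorem 10** *Let $\kappa\ge10$ and $D\le2^\kappa$, and let $G$ be $T_\kappa$ or its dual. For every $f:\{0,1\}^m\to\{0,1\}$ and every $(r,D)$-hypothesis $h$, there is an $(r,\lfloor20D/\kappa\rfloor)$-hypothesis $h'$ with*
$$\Pr[h'=f]\ \ge\ \Pr[h=f\circ G]-5rm2^{-\kappa}.$$

**Proof:** By complementation we may take $G=T_\kappa$. Let $z=2^{-w}$ and $p=\Pr[G=1]=1-(1-z)^t$. From $-z-z^2\le\ln(1-z)\le-z$ we get $1/2\le p\le1/2+z$.

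Let $\nu$ be the distribution in Lemma 9. Let $\sigma$ be the distribution of the set of all-ones slots in a uniform block, conditioned on this set being nonempty. Then $E|S|=tz/p\le2$, and $\mu_b$ is the uniform distribution on $G^{-1}(b)$.

If $\pi$ consists of $m$ independent bits of mean $p$, then $\pi\circ\mu$ is uniform. Apply Theorem 8 and Lemma 9. Replacing $\pi$ by the uniform distribution costs at most a further $mz\le m2^{-\kappa}$. ■

We now build the hard formula. Fix $d\ge2$, let $s$ be large, and put
$$\kappa=\left\lfloor\frac{\log s}{64^{d-1}}\right\rfloor,\qquad\kappa_j=64^{j-1}\kappa,\qquad K_j=2^{\kappa_j}. \tag{3}$$
Let $F_0$ be a single variable. For $1\le j\le d-1$ let $F_j=F_{j-1}\circ G_j$, where $G_j$ is $T_{\kappa_j}$ for odd $j$ and its dual for even $j$. The bottom gates of $G_j$ have the same type as the top gate of $G_{j+1}$. After merging these gates, $F_{d-1}$ is a monotone read-once formula of depth $d$.

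Let $m_j$ be the number of variables of $F_j$. Since $G_j$ has at most $K_j^{62}$ variables and $K_{j+1}=K_j^{64}$, induction gives
$$m_{j-1}\le K_j2^{-\kappa}\qquad(1\le j\le d). \tag{4}$$
In particular, the size of $F_{d-1}$ is at most $2m_{d-1}\le K_d\le s$.

**Theorem 11** *Suppose $s$ is large enough that $\kappa\ge20$ and $(\kappa/20)^{d-1}\le2^\kappa$. For $0\le j\le d-1$, every $(r,D)$-hypothesis $h$ with $D<(\kappa/20)^j$ satisfies*
$$\Pr[h=F_j]\le\tfrac12+5rj2^{-\kappa}.$$

**Proof:** For $j=0$ the hypothesis is constant, so its agreement is $1/2$. For $j\ge1$, apply Theorem 10 to $F_{j-1}\circ G_j$. The new degree is at most $20D/\kappa_j<(\kappa/20)^{j-1}$. By (4), the agreement falls by at most $5rm_{j-1}/K_j\le5r2^{-\kappa}$. The claim follows by induction. ■

Since $\kappa=\Omega(\log s)$, taking $F=F_{d-1}$ and a small enough $c=c(d)$ proves Theorem 1.

### 3.4 Discussion

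The algorithm of [8] also learns a majority gate over circuits of depth $d$, using parities of order $O(\log^d(s/\epsilon))$. This class contains the AND/OR circuits of depth $d+1$. By Theorem 1, that order is optimal for $1/\mathrm{poly}(s)\le\epsilon\le0.49$, however the parities and their weights are chosen.

We can also bound the number of weak hypotheses that must be combined. A *weighted vote* of real functions $g_1,\ldots,g_T$ is a function $[\alpha_0+\sum_a\alpha_ag_a\ge0]$ with arbitrary real weights.

**Corollary 12** *Fix $d\ge2$ and let $s$ be sufficiently large.*

1. *Let $F=F_{d-1}$ have $n$ variables. Suppose a weighted vote of $T$ functions, each depending on at most $n^{0.9}$ variables, agrees with $F$ on a $0.51$ fraction of inputs. Then $T\ge2^{\Omega(\log^{d-1}s)}$.*
2. *Let $N\ge s^{20}$, and fix $T$ functions on $\{0,1\}^N$, each depending on at most $N^{0.9}$ variables. Suppose every depth-$d$ formula of size at most $s$ agrees with some weighted vote of them on a $0.51$ fraction of inputs. Then $T\ge N^{\Omega(\log^{d-1}s)}$.*

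**Proof:** For part 1, let $t$ be the number of slots of $G_{d-1}$. By (4) we have $n\le K_{d-1}^2t\le t^{31/30}$.

Substitute into the vote the map $X(y)$ from the proof of Theorem 8, with the distributions used in Theorem 10 (complemented if $G_{d-1}$ is a dual). A function that reads $b_i$ variables of block $i$ can depend on $y_i$ only if it reads a slot in $S_i$. This has probability at most $2b_i/t$, independently for different blocks. So the function depends on $j$ or more bits of $y$ with probability at most $(2n^{0.9}/t)^j\le n^{-j/20}$.

Take $j=\lceil(\kappa/20)^{d-2}\rceil$. Except with probability $Tn^{-j/20}$, the vote becomes a PTF in $y$ of degree at most $j-1$. The distribution of $y$ that makes $X(y)$ uniform is within $o(1)$ of uniform. Theorem 11 for $F_{d-2}$ therefore gives
$$0.51\le\tfrac12+o(1)+Tn^{-j/20}.$$
Since $n=s^{\Omega(1)}$, part 1 follows.

For part 2, place $F$ on a random set of $n\le s$ of the $N$ variables, and take $j=\lceil(\kappa/20)^{d-1}\rceil$. A given function reads $j$ or more of these variables with probability at most $(N^{0.9}s/N)^j\le N^{-j/20}$. If $T<N^{j/20}$, there is a placement for which none does. Take a vote that approximates this copy of $F$, and fix the irrelevant variables so that its agreement does not decrease. The result is a PTF of degree at most $j-1$, contradicting Theorem 11. ■

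Part 1 applies to any booster that outputs a weighted vote of low-order parities, even one that uses membership queries. Part 2 matches the $N^{O(\log^{d-1}s)}$ candidate parities searched by the algorithm of [8].

## 4 Lower Bounds for Arbitrary Distributions

Theorem 8 allows any slot distribution. We now choose one for which the extrapolator has nearly quadratically larger order. Its zero sets occur at many different scales, an idea used for the OR function by Meka, Nguyen and Vu [13] and by Harsha and Srinivasan [7].

Let $\kappa\ge10$, $D\ge1$ and $w=K=2^\kappa$. Define $\nu$ by choosing $b$ uniformly from $[K]$ and then choosing a uniform string with exactly $b$ zeros. Write $q(Z)$ for the value of $q$ at the string whose set of zeros is $Z$. Thus $q(\varnothing)$ is its value at $\mathbf 1$. Given sets $Z_l$, write $Z_S=\bigcup_{l\in S}Z_l$.

If $q$ satisfies the hypothesis of (E2), then for each $b\in[K]$,
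$$\Pr_{|Z|=b}\big[|q(Z)|>K^{-6}\big]\le K^{-5}. \tag{5}$$
Our extrapolator will have too many terms for a union bound based on (5). The next lemma controls a whole alternating sum at once.

**Lemma 13** *Let $q$ have degree at most $D$ and satisfy (5). Let $e\ge0$ and $N\ge(240eD)^4$ be integers, and let $a,a_1,\ldots,a_e$ be positive integers with $N\sum_la_l\le a\le K/2$. Let $X,Z_1,\ldots,Z_e$ be uniformly random disjoint subsets of $[K]$ of sizes $a,a_1,\ldots,a_e$. Then*
$$\Pr\left[\Big|\sum_{S\subseteq[e]}(-1)^{|S|}q(X\cup Z_S)\Big|>K^{-4}\right]\le K^{-3}.$$

**Proof:** The case $e=0$ follows from (5), so assume $e\ge1$.

We first hide each $Z_l$ among $N$ sets of the same size. Let $\xi=\sum_la_l\xi_l$, where the $\xi_l$ are independent $\mathrm{Bin}(N-1,1/2)$ variables. Since $0\le\xi<a$, some value $\xi^*$ has probability at least $1/K$.

Choose uniformly random disjoint sets $X_0$ and $Y_{l,i}$, for $l\in[e]$ and $i\in[N]$, with $|X_0|=a-\xi^*\ge1$ and $|Y_{l,i}|=a_l$. Their total size is at most $2a\le K$. For $x\in\{0,1\}^{[e]\times[N]}$ put
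$$g(x)=q\Big(X_0\cup\bigcup_{x_{l,i}=1}Y_{l,i}\Big).$$
This is a random polynomial of degree at most $D$. By (5), $\Pr_g[|g(x)|>K^{-6}]\le K^{-5}$ for every $x$.

For $\mathbf i\in[N]^e$ let $\nabla_{\mathbf i}=\Delta_{(1,i_1)}\cdots\Delta_{(e,i_e)}$, and put
$$p=\Pr_{g,x}\big[|\nabla_{\mathbf i}g(x)|>K^{-4}\big].$$
By symmetry $p$ does not depend on $\mathbf i$. With probability at least $1/K$, a uniform $x$ satisfies $\sum_la_l\sum_{i\ne i_l}x_{l,i}=\xi^*$. For every such $x$, the variable $|\nabla_{\mathbf i}g(x)|$ is distributed as the absolute value in the statement. It therefore suffices to prove that $p\le K^{-4}$.

Take $R=K^4$ independent copies $g_1,\ldots,g_R$ of $g$ and independent uniform shifts $z_1,\ldots,z_R$. Define the vector-valued polynomial
$$P(x)=\big(g_1(x\oplus z_1),\ldots,g_R(x\oplus z_R)\big),$$
which has degree at most $D$. Choose $x$ and $\mathbf i$ uniformly. With probability at least $1-RK^{-5}\ge3/4$, every coordinate of $P(x)$ has magnitude at most $K^{-6}$. In that case $\|P(x)\|\le K^{-4}$.

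For each $l\in[e]$, apply Lemma 5 with $\eta=1$ to $\Delta_{(1,i_1)}\cdots\Delta_{(l-1,i_{l-1})}P$, viewed as a function of $x_{l,1},\ldots,x_{l,N}$ with the other variables fixed. A union bound shows that
$$\|\nabla_{\mathbf i}P(x)\|\le\|P(x)\|$$
with probability at least $1-60eD/N^{1/4}\ge3/4$.

So with probability at least $1/2$, every coordinate of $\nabla_{\mathbf i}P(x)$ has magnitude at most $K^{-4}$. Given $x$ and $\mathbf i$, these coordinates are independent, and each exceeds that bound with probability $p$. Hence $(1-p)^R\ge1/2$, which gives $p\le1/R$. ■

**Lemma 14** *Let $N=(240\kappa^2D)^4$, $A=2\kappa N$ and $L=\lfloor\kappa/\log A\rfloor$. If $L\ge1$, then $\nu$ has a $(\kappa L,D,K)$-extrapolator.*

**Proof:** Choose uniformly random disjoint sets $Z_{j,l}\subseteq[K]$ of size $A^{j-1}$, for $j\in[L]$ and $l\in[\kappa]$. Their total size is at most $2\kappa A^{L-1}\le A^L\le K$. We call $j$ the *scale* of $Z_{j,l}$. Define
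$$\lambda(q)=-\sum_{\varnothing\ne S\subseteq[L]\times[\kappa]}(-1)^{|S|}q(Z_S).$$
If $\deg q<\kappa L$, then $S\mapsto q(Z_S)$ has degree less than $\kappa L$ in the $\kappa L$ indicator bits of $S$. Its full alternating sum is therefore zero, so $\lambda(q)=q(\varnothing)$. This proves (E1).

For (E2), group the sets $S$ by their largest scale $j$ and by their nonempty part $B$ at that scale. There are at most $L2^\kappa\le K^2$ groups.

Up to sign, each group contributes a sum of the form in Lemma 13. Here $X=Z_B$, and the smaller sets are the $e\le\kappa^2$ sets of scale below $j$. The conditions of that lemma hold because
$$N\kappa\sum_{j'<j}A^{j'-1}\le A^{j-1}\le|Z_B|\le\kappa A^{L-1}\le K/2.$$
Thus, except with probability $K^2\cdot K^{-3}=1/K$, every group contributes at most $K^{-4}$ in magnitude. Then $|\lambda(q)|\le K^{-2}<1$. ■

**Proof of Theorem 2:** Use the parameters (3). Build $F_0,\ldots,F_{d-1}$ as in Section 3.3, but let $G_j$ be $\mathrm{OR}_{K_j^{60}}\circ\mathrm{AND}_{K_j}$ for odd $j$ and its dual for even $j$. The bound (4) still holds, so $F_{d-1}$ has depth $d$ and size at most $s$.

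At level $j$, use the slot distribution of this section with $K=K_j$, and let $\sigma$ be a uniform singleton. Call the resulting block distributions $\mu^{(j)}$. Let $\pi_0$ be a uniform bit and put $\pi_j=\pi_{j-1}\circ\mu^{(j)}$.

Let $D_0=\lceil\log^{2d}s\rceil$, which is at most $K_1$ for large $s$. With $D=D_0$, the quantity $\log A$ in Lemma 14 is $O(\log\log s)$ at every level. So level $j$ has a $(k_j,D_0,K_j)$-extrapolator with
$$k_j=\Omega(\log^2s/\log\log s).$$
The same extrapolator works for every smaller degree bound.

Consider an $(r,D)$-hypothesis with $D<\prod_{j=1}^{d-1}k_j$. This product is at most $D_0$. Apply Theorem 8 at levels $d-1,\ldots,1$. We obtain a constant hypothesis, whose agreement with $F_0$ under $\pi_0$ is $1/2$. By (4), the original agreement with $F_{d-1}$ under $\pi_{d-1}$ is at most $1/2+4r(d-1)2^{-\kappa}$. A small enough $c=c(d)$ completes the proof. ■

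## 5 Other hypotheses and parameter ranges

Our constants deteriorate as $2^{-O(d^2)}$, because each layer must be polynomially larger than the whole formula above it. We have not determined the optimal dependence on growing depth, or on errors much smaller than $1/\mathrm{poly}(s)$. We also do not know whether the factor $(\log\log s)^{d-1}$ in Theorem 2 can be removed.

Corollary 12 does not cover weighted votes of parities of unrestricted length. Such a vote can be sensitive to every slot, so Corollary 6 has no direct analogue for it. It remains open whether long parities allow substantially smaller approximators for constant-depth circuits.
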